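# Derandomized dimensionality reduction for implicit vectors, with an application to sparsest cut

Claude

*Autonomous unpublished manuscript*

## Abstract

The fastest algorithms based on semidefinite programming apply the Johnson-Lindenstrauss lemma to the rows of a matrix exponential, which is too large to write down. Known derandomizations of the lemma need the vectors explicitly. We give a deterministic substitute for the random projection in the case where the exponent is a graph Laplacian built up by multiplicative weights. We combine it with a deterministic rounding procedure to obtain, for every fixed $\delta>0$, a deterministic $O(\sqrt{\log n})$-approximation algorithm for uniform sparsest cut that runs in time $O((m+n)n^\delta)$. The input is an undirected graph with polynomially bounded integer capacities, and the constant in the ratio depends on $\delta$. The same bounds hold for balanced separator in its usual bicriteria form.

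## 1 Introduction

Dimensionality reduction enters approximation algorithms based on semidefinite programming (SDP) in two places. It helps to *round* a vector solution, and it helps to *find* one. Engebretsen, Indyk and O'Donnell [EIO02] derandomized the first use. They construct a Johnson-Lindenstrauss (JL) map for a given list of vectors, and then try all rounding directions in the low-dimensional image. The cost of solving the SDP is left out of their bounds.

The second use is harder to derandomize. Fast SDP solvers [AK07] work with the $n$ rows of a matrix $e^{-\mathcal L/2}$. A random projection of these rows can be computed in nearly linear time, but listing them takes $n^2$ steps. A deterministic algorithm must therefore choose a good projection for vectors it never sees.

The central example is *sparsest cut*. Let $G$ be an undirected graph with $n$ vertices, $m$ edges and positive integer capacities bounded by $n^{O(1)}$. Write $\mathrm{cap}(S)$ for the capacity of the edges leaving $S$. The problem is to minimize $\mathrm{cap}(S)/|S|$ over sets with $0<|S|\le n/2$. Arora, Rao and Vazirani [ARV09] gave an $O(\sqrt{\log n})$-approximation. Sherman [She09] reached the same ratio with a randomized algorithm that makes about $n^\delta$ maximum flow computations.

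We show that randomness is not needed for this. For every fixed $\delta>0$ we compute deterministically, in time $O((m+n)n^\delta)$:

- a cut whose sparsity is within a factor $O(\sqrt{\log n})$ of the optimum;
- a cut with at least $n/4$ vertices on each side, whose capacity is within a factor $O(\sqrt{\log n})$ of the cheapest cut with at least $n/3$ vertices on each side.

To our knowledge, no deterministic algorithm with this running time was known to achieve a ratio $o(\log n)$.

Two limitations should be noted. The constant in our ratio grows very rapidly with $1/\delta$, whereas Sherman's is $O(1/\sqrt\delta)$. Also, the method loses constant factors in eigenvalues, so it does not solve the MAXCUT relaxation to the accuracy that the Goemans-Williamson ratio requires.

### 1.1 Our techniques

We keep a sparse *sketch* of the low eigenspace of $\mathcal L$. It starts with about $n$ columns and loses a factor $n^{\Omega(1)}$ of them in each of a constant number of phases. Within a phase, multiplicative weights makes the sketch small in Frobenius norm. At that point a random subset of its columns would represent it well. We show that a subset from a fixed list of size $n^{O(\delta)}$ already does so, and we give a test that recognizes one. The test alternates between powering a matrix and restricting it to smaller diagonal blocks, until only a diagonal remains.

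The rounding follows the plan of [EIO02]: reduce the dimension, then enumerate. We need dimension $\delta\log n$, so that enumeration is cheap. We also need a one-sided guarantee for *all* pairs of points, although there is no time to list the pairs. We get both from a pessimistic estimator that can be evaluated by sorting.

### 1.2 Previous work

The deterministic JL algorithms of [EIO02, Siv02, DGO18] read the vectors to be preserved. Explicit families of JL maps [KMN11] do not, but enumerating such a family is too slow here: fewer than $n/k$ maps from $\mathbb R^n$ to $\mathbb R^k$ always share a kernel vector.

Chuzhoy et al. [CGL+20] approximate sparsest cut deterministically within $(\log n)^{r^2}$ in time about $m^{1+O(1/r)}$, and Chuzhoy [Chu23] obtains a fixed polylogarithmic ratio in time $m^{1+o(1)}$. The former paper identifies the $n^2$ cost of the implicit vectors as the obstacle to a direct derandomization, and it takes a combinatorial route instead. Routing a fixed expander cannot give a ratio below $\Omega(\log n)$ [LR99].

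We borrow several ideas. The game in Section 3.2 and its potential come from [KRV09, AK07, OSVV08]. Step 3 of Section 4.1 is a version of the chaining argument of [ARV09, She09], using expected maxima as in [Rot16]. The last minimum cut computation follows [AL08]. Appendix A uses edge signings [BL06], online balancing [Spe77], sparse squaring [RV05], and bucketing in the style of [BKW03]. The collision tests in Lemma 4 are the bit sampling of [IM98]. For related derandomizations of sparsification, see [DMVZ20, LV26].

## 2 Preliminaries

Throughout, $\delta\in(0,1)$ is fixed and $n$ is sufficiently large. Constants may depend on $\delta$, except that the constant in an exponent $n^{O(\delta)}$ is absolute. An algorithm is *fast* if it is deterministic and its running time is $n^{O(\delta)}$ times the sum of $n$ and its input size. Real arithmetic has unit cost. Matrices are stored as lists of nonzero entries.

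We write $|x|$ for Euclidean length, $\|M\|$ for the spectral norm and $\|M\|_F$ for the Frobenius norm. Let $[M]$ be the largest absolute row or column sum of $M$. This norm is submultiplicative, and $\|M\|\le[M]$. For an $n\times n$ matrix put
$$\|M\|_\square=\tfrac1n\max\{x^TMy:\ x,y\in[-1,1]^n\}.$$
The Laplacian of a weighted graph $H$ is $L_H$, and degrees in weighted graphs are weighted. We use four known results.

**Fact 1** [NN93, AGHP92]. *For constant $k$ there is a list of $(\epsilon^{-1}\log N)^{O(1)}$ vectors in $\{\pm1\}^N$ over which every product of between $1$ and $k$ distinct coordinates has mean at most $\epsilon$ in absolute value. Each vector takes time $N\log^{O(1)}(N/\epsilon)$ to compute.*

**Fact 2** (matrix Khintchine inequality; see [Tro16]). *For symmetric $n\times n$ matrices $B_i$ and independent uniform signs $\sigma_i$, we have $\mathbb E\operatorname{tr}(\sum\sigma_iB_i)^{2k}\le n(2k)^k\|\sum B_i^2\|^k$.*

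**Fact 3** (Grothendieck factorization; see [Pis12]). *For every $n\times n$ matrix $M$ there are probability vectors $p,p'$ such that, for all $x,y$,*
$$|x^TMy|\le2n\|M\|_\square\Big(\sum p_vx_v^2\Big)^{1/2}\Big(\sum p'_vy_v^2\Big)^{1/2}.$$

**Fact 4** [BCK+23]. *Maximum flows and minimum-cost flows with polynomially bounded integer data can be computed deterministically in time $(m+n)^{1+o(1)}$.*

The next two lemmas are proved in the appendix. The first evaluates matrix expressions approximately while keeping them sparse.

**Lemma 1.** *There are $\gamma\in(0,\delta)$ and a fast algorithm for the following task. The input is an expression $M=\sum_ia_iM_{i1}\cdots M_{iq}$ with $\log^{O(1)}n$ terms and factors, where $\sum|a_i|\le1$. Each factor has at most $2n$ rows and columns and satisfies $[M_{ij}]\le1$. The output $\tilde M$ satisfies $[\tilde M]\le1$ and $\|\tilde M-M\|\le n^{-\gamma}$, and has at most $n^\delta$ nonzeros in each row and column. It is symmetric if $M$ is, and it respects any block diagonal structure common to the factors.*

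The second certifies that a matrix is small.

**Lemma 2.** *For every $a>0$ there are $b>0$ and a fast algorithm whose input is a symmetric $n\times n$ matrix $M$ with $[M]\le1$. It either fails, or outputs a set $Z$ of at most $n^{1-b}$ indices such that $|Mx|\le n^{-b}|x|$ for all $x$ vanishing on $Z$. It does not fail if $\|M\|_\square\le n^{-a}$.*

## 3 Deterministic dimensionality reduction

### 3.1 Sampling the columns of a sketch

Let $n'$ be the power of two in $[n,2n)$. For a power of two $N\le n'$, split $\{1,\dots,n'\}$ into $N$ equal intervals. Let $A_N$ be the orthogonal projection onto the vectors that are constant on each interval. It is a product of at most $\log n'$ sparse matrices, each of which averages pairs of coordinates.

A *sketch* is a pair $(X,N)$, where $X$ is an $n\times n'$ matrix with at most $n^\delta$ nonzeros per column. It represents the rows of $XA_N$, which lie in an $N$-dimensional space. Their Gram matrix is
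$$Y(X,N)=XA_NX^T=\sum_{l=1}^Nf_lf_l^T,$$
where $f_l$ is the sum of the columns of $X$ in interval $l$, divided by $\sqrt{n'/N}$.

For $\sigma\in\{\pm1\}^{N/2}$, define $X_\sigma$ as follows. Pair up consecutive intervals. The sign $\sigma_i$ selects one interval of pair $i$, and its columns overwrite those of the other. The largest column sum does not increase, and row sums at most double. Moreover,
$$M_\sigma:=Y(X_\sigma,N/2)-Y(X,N)=\sum_i\sigma_i\big(f_{2i-1}f_{2i-1}^T-f_{2i}f_{2i}^T\big).$$

**Lemma 3.** *For every $a>0$ there are $b>0$ and a fast algorithm with the following property. Given a sketch with $N\ge2$, $[X]\le1$ and $\|XA_N\|_F^2\le n^{-a}N$, it finds $\sigma$ and a set $Z$ of size at most $n^{1-b}$ such that $|M_\sigma x|\le n^{-b}|x|$ for all $x$ vanishing on $Z$.*

*Proof.* Call $l$ heavy if $|f_l|^2>n^{-a/2}$. There are at most $n^{-a/2}N$ heavy indices, and $\|f_l\|_1^2\le n'/N$ for all $l$. So the heavy terms contribute at most $2n^{-a/2}$ to $\|M_\sigma\|_\square$. Let $M'=\sum\sigma_iB_i$ be what remains when they are deleted. Then
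$$\Big\|\sum B_i^2\Big\|\le2n^{-a/2}\|Y(X,N)\|\le2n^{-a/2}.$$
Fix an even $k\ge8/a$. For uniform signs, Fact 2 gives $\mathbb E\|M'^k\|_F^2=O(n^{-3})$.

Let $X^+$ be the entrywise absolute value of $X$, and put $W=Y(X^+,N)^k$. The entry $(M'^k)_{uv}$ is a polynomial in $\sigma$ of degree at most $k$ whose absolute coefficients sum to at most $W_{uv}$. Also $\sum_{u,v}W_{uv}\le n$.

Now draw $\sigma$ from the list of Fact 1, with parameters $2k$ and $\epsilon=n^{-\delta}$. The second moment of $(M'^k)_{uv}$ exceeds its value under uniform signs by at most $\epsilon W_{uv}^2$. Taking square roots and summing gives
$$\mathbb E\sum_{u,v}|(M'^k)_{uv}|\le n\cdot O(n^{-3/2})+\sqrt\epsilon\,n\le2n^{1-\delta/2}.$$
For $y\in[-1,1]^n$, Hölder's inequality in an eigenbasis gives $(|M'y|^2/n)^{k/2}\le y^TM'^ky/n$. Hence $\|M'\|_\square^k\le\|M'^k\|_\square$. So some member of the list has $\|M_\sigma\|_\square\le n^{-\Omega(1)}$.

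We have $M_\sigma=XD_\sigma A_NX^T$ for a diagonal sign matrix $D_\sigma$. For each member of the list, approximate $M_\sigma$ by Lemma 1 and run Lemma 2 on the result. At least one run does not fail, and any such run gives the conclusion. □

Repeating this step yields a polynomial reduction in dimension.

**Theorem 1.** *For every $a>0$ there are $b\in(0,a/8]$ and a fast algorithm with the following property. Given a sketch with $N\ge2n^b$, $[X]\le n^b$ and $\|XA_N\|_F^2\le n^{-a}N$, it outputs a sketch $(X',N')$ and a set $Z$ such that*
$$N'\le N/n^b,\qquad[X']\le[X]\log n,\qquad|Z|\le3n/\log n,$$
$$\|Y(X',N')-P\,Y(X,N)P\|\le n^{-b}.$$
*Here $P$ is the projection that zeroes the coordinates in $Z$.*

*Proof.* Let $b_0$ be the constant of Lemma 3 for $a/2$. Put $b=\min(a,b_0)/8$, and let $s$ be the least power of two that is at least $n^b$. Apply Lemma 3 $\log s$ times, starting from $X/(sn^b)$. The norm $[\cdot]$ stays at most $1$. The ratio $\|XA_N\|_F^2/N$ at most quadruples in each step, so it stays below $s^2n^{-a}\le n^{-a/2}$.

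Undo the scaling. On vectors vanishing on all the exceptional sets, the total error is $O(n^{4b-b_0}\log n)\le n^{-b}$. Column sums are still at most $[X]$, so at most $2n/\log n$ rows have absolute sum above $[X]\log n$. Let $Z$ consist of these rows and the exceptional sets, and zero the rows in $Z$. □

### 3.2 The matrix exponential

Consider the following game with a constant parameter $\kappa\ge1$. In each round we present vectors $x_1,\dots,x_n$, each with at most $n^\delta$ nonzero coordinates. Their mean $\bar x$ satisfies $\sum_v|x_v-\bar x|^2=n$. A *legal answer* is a weighted graph $H$ of maximum degree at most $\kappa$ such that
$$\sum_{uv\in H}H_{uv}|x_u-x_v|^2\ge n.$$
We may also use *patches*, which are graphs of maximum degree at most $1$ and total weight at most $3n/\log n$.

**Theorem 2.** *There is a constant $C\ge1$, depending only on $\delta$, such that the following holds for every constant $\kappa$. Against any legal answers, a fast algorithm (whose input includes the answers) plays $O(\log n)$ rounds. It then outputs graphs $H_i$, each an answer or a patch, and coefficients $a_i\ge0$ with*
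$$\sum a_i\le C\qquad\text{and}\qquad\lambda_2\Big(\sum a_iL_{H_i}\Big)\ge1.$$

*Proof.* Put $a=\gamma/4$, take $b$ from Theorem 1, and let $J=\lceil1/b\rceil+1$. We maintain a Laplacian $\mathcal L$ and a sketch. Initially $\mathcal L=0$, $X=(I\ \ 0)$ and $N=n'$.

The algorithm runs in phases $j=0,1,\dots$. Every phase except the last divides $N$ by at least $n^b$, so $j<J$. During phase $j$ we have:

(a) $[X]\le n^{jb/J}$;

(b) $\|Y(X,N)\|\le1+o(1)$;

(c) $|A_NX^Tx|\ge1-j/(2J)$ for every unit vector $x$ with $x^T\mathcal Lx\le3\ln n$.

Adding a Laplacian to $\mathcal L$ preserves (c).

The degrees of $\mathcal L$ will always be at most some $B=O(\log n)$. For $0\le\tau\le1$, the matrix $e^{-\tau\mathcal L}$ is the average of $(I-\mathcal L/B)^i$ over a Poisson variable $i$ of mean $\tau B$. The terms with $i>\log^2n$ contribute $n^{-\omega(1)}$.

Suppose $\Gamma$ is a combination of $O(\log n)$ such exponentials, with absolute coefficients summing to at most $\Lambda$, and $\Lambda[X]\le n^b$. Then Lemma 1 approximates $\Gamma X$ within $2n^{b-\gamma}$ by a sparse matrix whose norm $[\cdot]$ is at most $\Lambda[X]$.

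**Step 1: multiplicative weights.** Let $\Pi$ be the projection orthogonal to the all-ones vector, and define
$$\Phi=\operatorname{tr}(\Pi e^{-\mathcal L}),\qquad Q=\Pi e^{-\mathcal L/2}XA_N.$$
Invariant (b), and invariant (c) applied to the eigenvectors of $\mathcal L$, give
$$QQ^T\preceq2\Pi e^{-\mathcal L},\qquad\|Q\|_F^2\ge(\Phi-n^{-2})/4.\tag1$$
Compute a sparse approximation $E$ to $e^{-\mathcal L/2}X$, and put $\tilde Q=\Pi EA_N$. Since $A_N$ has rank $N$,
$$\|\tilde Q-Q\|_F\le2n^{b-4a}\sqrt N.$$

If $\|\tilde Q\|_F^2<n^{-3a}N$, go to Step 2. Otherwise present the rows of $EA_N$, suitably scaled and written in the basis of normalized interval indicators. The answer $H$ satisfies $\|L_H^{1/2}\tilde Q\|_F\ge\|\tilde Q\|_F$.

In this case $\|\tilde Q-Q\|_F=o(\|\tilde Q\|_F)$. So (1) gives $\Phi\ge1/n$ and
$$\operatorname{tr}(L_He^{-\mathcal L})\ge\tfrac12\|L_H^{1/2}Q\|_F^2\ge\Phi/10.$$
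Add $L_H/(2\kappa)$ to $\mathcal L$ and repeat Step 1.

We have $e^{-M}\preceq I-M/2$ whenever $0\preceq M\preceq I$. By the Golden-Thompson inequality, each round therefore multiplies $\Phi$ by at most $1-1/(40\kappa)$. Since $\Phi\le n$, a phase has at most $80\kappa\ln n+1$ rounds. Their coefficients sum to at most $41\ln n$.

**Step 2: termination.** Now $\|Q\|_F^2\le2n^{-3a}N$, so $\Phi\le9n^{-3a}N$ by (1). If $N\le n^{2a}$, then $\lambda_2(\mathcal L)\ge(a/2)\ln n$. In that case we output $\mathcal L$ divided by $(a/2)\ln n$.

**Step 3: dimensionality reduction.** Suppose $N>n^{2a}$. Put $t=\lceil\ln n\rceil$ and $W=e^{-\mathcal L/t}$. For a constant $\epsilon<1/2$, let
$$\Gamma=\sum_{i\le\epsilon t}\binom ti(I-W)^iW^{t-i},\qquad\Lambda=\sum_{i\le\epsilon t}\binom ti2^i.$$
The absolute coefficients of $\Gamma$, as a polynomial in $W$, sum to at most $\Lambda$. Choose $\epsilon$, depending only on $\delta$, so that $\Lambda\le n^{b/(2J)}$.

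On an eigenvector of $\mathcal L$ with eigenvalue $\lambda$, the matrix $\Gamma$ acts as the probability that a binomial variable with parameters $t$ and $1-e^{-\lambda/t}$ is at most $\epsilon t$. By Markov's inequality and a termwise bound,
$$0\preceq I-\Gamma\preceq\mathcal L/(\epsilon t),\qquad0\preceq\Gamma\preceq\Lambda e^{-\mathcal L/2}.\tag2$$
Treating the all-ones direction separately, we get
$$\|\Gamma XA_N\|_F^2\le2+\Lambda^2\|Q\|_F^2\le4n^{-2a}N.$$
Thus a sparse approximation to $\Gamma X$ meets the hypotheses of Theorem 1. We obtain $(X',N')$ and $Z$ with $[X']\le\Lambda[X]\log n$ and
$$\|Y(X',N')-P\Gamma\,Y(X,N)\,\Gamma P\|=o(1).\tag3$$
This gives (a) and (b) for the next phase.

It remains to restore (c). Let $r=\lfloor\sqrt{\log n}\rfloor$. Join each vertex of $Z$ to $r$ vertices outside $Z$ by edges of weight $1/r$, using no outside vertex twice. This graph $H_Z$ is a patch. Since $x_z^2\le2(x_z-x_w)^2+2x_w^2$, every unit vector $x$ satisfies
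$$|x-Px|^2\le2x^TL_{H_Z}x+2/r.$$
The next phase starts from $(X',N')$ and $\mathcal L'=K(\mathcal L+tL_{H_Z})$, for a constant $K\ge1$.

Let $x$ be a unit vector with $x^T\mathcal L'x\le3\ln n$. Then $|x-Px|^2\le6/K+o(1)$, and (2) gives $|x-\Gamma x|^2\le3/(\epsilon K)$. Choose $K$, depending only on $\delta$, so that these bounds imply $|x-\Gamma Px|\le1/(5J)$. By (3) and (b),
$$|A_{N'}X'^Tx|\ge|A_NX^Tx|-2|x-\Gamma Px|-o(1)\ge1-\frac{j+1}{2J}.$$

Before the final division, all coefficients sum to at most $43JK^J\ln n$. This proves the degree bound assumed above, and it gives a constant $C$ independent of $\kappa$. □

### 3.3 From sparse vectors to logarithmic dimension

For rounding we need a further reduction, this time for explicit points. It must hold for all pairs, but it only has to keep close pairs close.

**Lemma 4.** *Let $y_1,\dots,y_n\in\{0,1\}^D$, where $D$ is a power of two, and let $\tau_{uv}$ be the fraction of coordinates on which $y_u$ and $y_v$ differ. Let $2\le T\le D$. In deterministic time $nD^42^d(dT\log(nD))^{O(1)}$ one can select coordinates $c_1,\dots,c_d$ such that every pair $u,v$ differs on at most*
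$$Td\,\tau_{uv}+\frac{\log(Dn^22^d)}{\log T}$$
*of them, counted with multiplicity.*

*Proof.* Identify the coordinates with the field $\mathbb F_D$, and fix a subset $\Omega$ of size $T$. In step $j$ we choose $c_j,p_j,q_j\in\mathbb F_D$. Say that $(u,v)$ is *caught* in step $j$ under shift $t$ if $y_u$ and $y_v$ differ at $c_j$ but agree at all positions $t+p_j+q_j\omega$, $\omega\in\Omega$.

For a uniform choice, these $T$ positions are pairwise independent, and they are independent of $c_j$. By Chebyshev's inequality, a pair with $\tau_{uv}>0$ is caught with probability at most $\tau_{uv}\cdot1/(T\tau_{uv})=1/T$. A pair with $\tau_{uv}=0$ is never caught. So some choice at most doubles
$$\Psi=\sum_{t,u,v}(1+T)^{\text{number of steps in which }(u,v)\text{ is caught under }t}.$$

We try all $D^3$ choices and keep the best. To evaluate $\Psi$, expand it as a sum over shifts $t$ and sets $O$ of steps. The term for $(t,O)$ is $T^{|O|}$ times the number of pairs caught in every step of $O$. These pairs agree on one list of positions and are complementary on another, so they can be counted by sorting.

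At the end $\Psi\le Dn^22^d$. Hence no pair is caught more than $\log(Dn^22^d)/\log T$ times under any shift. Fix a pair. By averaging, under some shift it disagrees somewhere on the $T$ test positions in at most $Td\tau_{uv}$ steps. In every other step where it differs at $c_j$, it is caught. □

## 4 Derandomized rounding

We now answer the rounds of the game using flows in $G$. Let $\alpha$ be a power of two between $n^{-O(1)}$ and $n^{O(1)}$.

### 4.1 Answering one round

**Lemma 5.** *For every $\xi\in(0,1/8]$ there are constants $\kappa\ge16$ and $\nu>0$ and a fast algorithm that, given $G$, $\alpha$ and the vectors of a round, returns one of the following:*

(i) *a set $S$ with $\nu n/2\le|S|\le n/2$ and $\mathrm{cap}(S)\le\alpha|S|$;*

(ii) *a legal answer of maximum degree at most $16$ and total weight at most $16\xi n$;*

(iii) *a legal answer in which every cut $S$ has weight at most $6\kappa\sqrt{\log n}\,\mathrm{cap}(S)/\alpha$.*

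*Proof.* Call $v$ heavy if $|x_v-\bar x|^2>1/\xi$. At most $\xi n$ vertices are heavy. Suppose they contribute at least $n/4$ to $\sum|x_v-\bar x|^2$. Match them to distinct vertices $u$ with $|x_u-\bar x|^2\le2$, of which there are at least $n/2$. Each matched pair has $|x_v-x_u|\ge|x_v-\bar x|/2$. With weight $16$ on each edge, this matching gives (ii).

Otherwise let $U_0$ be the set of remaining vertices. By Cauchy-Schwarz, $|\sum_{U_0}(x_v-\bar x)|^2\le\xi n^2$. So the squared distances of these points from their own mean sum to at least $3n/4-n/7\ge n/2$. Their squared diameter is at most $4/\xi$. Hence at least a $\xi/8$ fraction of the pairs in $U_0$ have squared distance at least $1/2$.

**Step 1: dimensionality reduction.** Draw $g$ from the list of Fact 1 with $k=4$ and $\epsilon=n^{-3\delta}$. For $y$ with at most $2n^\delta$ nonzeros we have $\|y\|_1^2\le2n^\delta|y|^2$. Therefore
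$$\mathbb E(g\cdot y)^2=(1+o(1))|y|^2,\qquad\mathbb E(g\cdot y)^4\le(3+o(1))|y|^4.$$
By the Paley-Zygmund inequality,
$$\Pr\big[\,|g\cdot y|\ge|y|/2\,\big]\ge1/8.\tag4$$
This also holds for uniform signs and arbitrary $y$.

Fix $v_0\in U_0$ and put $B=\lceil12/\sqrt\xi\rceil$. For each $g$, and each multiple $\theta$ of $1/\lceil\log n\rceil$ in $[-B,B]$, form the binary coordinate $\mathbf 1[g\cdot(x_v-x_{v_0})>\theta]$. A random coordinate separates $u$ from $v$ with probability at most $|x_u-x_v|+o(1)$.

Now take $u,v\in U_0$ at squared distance at least $1/2$. By (4) and Chebyshev's inequality, with probability at least $1/16$ their projections both lie in $[-B,B]$ and differ by at least $1/3$. So they are separated with probability $\Omega(1/B)$.

It follows that, for a constant $c=c(\xi)>0$, at least a $c$ fraction of the coordinates separate at least a $c$ fraction of all ordered pairs. Keep only these coordinates, and duplicate some to make their number $D=n^{O(\delta)}$ a power of two. Then $\tau_{uv}\le(2/c)|x_u-x_v|+o(1)$.

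Put
$$\nu=c/200,\qquad\rho=\nu/20,\qquad\zeta=\nu^3/20,\qquad d=\lceil\delta\log n\rceil.$$
Apply Lemma 4. Let $z_v$ be the vector of selected bits of $v$, divided by $\sqrt d$. Then
$$|z_u-z_v|^2\le T\tau_{uv}+O\big(1/(\delta\log T)\big).$$
Call a pair *far* if $|z_u-z_v|>\zeta$. Choosing the constant $T$ large enough, we obtain a constant $\beta>0$ such that
$$|x_u-x_v|\ge\beta\quad\text{for every far pair.}\tag5$$

**Step 2: enumeration.** For each $g\in\{\pm1\}^d$, let $S_g^+$ and $S_g^-$ be the $\lceil\nu n\rceil$ vertices with the largest and smallest values of $g\cdot z_v$. Call $g$ *good* if every value on $S_g^+$ exceeds every value on $S_g^-$ by at least $\nu$.

At least a $\nu$ fraction of the $g$ are good. Indeed, $|z_u-z_v|^2$ is at most $1$ and has average at least $c$. So it is at least $c/2$ for at least a $c/2$ fraction of the pairs. By (4), for at least a $c/32$ fraction of the $g$, at least a $c/32$ fraction of the pairs have projections $\sqrt{c/8}$ or more apart. If $g$ is not good, the fraction of such pairs is at most $4\nu<c/32$.

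For each $g$, compute a maximum flow from $S_g^+$ to $S_g^-$. Each of these vertices may send or receive one unit, and the capacities $c_e$ of $G$ are scaled to $c_e/\alpha$. If some flow has value below $\nu n/2$, its minimum cut has more than $\nu n/2$ vertices on each side and capacity below $\alpha\nu n/2$. The smaller side gives (i). Assume from now on that all these flows have value at least $\nu n/2$.

**Step 3: chaining.** Let $R=\lceil\sqrt d\rceil$. Consider the linear program that maximizes the total flow on paths joining far pairs. Edge $e$ has capacity $3Rc_e/\alpha$, and each vertex is an endpoint of at most one unit. We claim that its value is at least $\rho n$.

Suppose not. By duality there are edge lengths $\ell_e\ge0$ and vertex weights $y_v\ge0$ with
$$\sum_e3Rc_e\ell_e/\alpha+\sum_vy_v<\rho n,$$
such that $y_u+y_v+\mathrm{dist}_\ell(u,v)\ge1$ for all far pairs. The set $U=\{v:y_v<1/3\}$ misses at most $3\rho n$ vertices, and no far pair in $U$ is within distance $1/3$.

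Let $\Delta=1/(3R)$. For $v\in U$ and $0\le i\le R$, define
$$F_i^g(v)=\max\{g\cdot(z_u-z_v):\ u\in U,\ \mathrm{dist}_\ell(u,v)\le i\Delta\}.$$
These numbers are nondecreasing in $i$ and lie in $[0,\zeta R]$. So, for uniform $g$, some $i<R$ has
$$\mathbb E\sum_{v\in U}\big(F_{i+1}^g(v)-F_i^g(v)\big)\le\zeta n.$$
Each $F_i^g(v)$ is a maximum of linear forms in $g$ of length at most $\zeta$. By the Efron-Stein inequality its variance is at most $2\zeta^2$. Let $\mu_v$ be its mean, and put
$$e_v^g=|F_i^g(v)-\mu_v|+F_{i+1}^g(v)-F_i^g(v),\qquad\bar e_v^{\,g}=(e_v^g+e_v^{-g})/2.$$
Then $\mathbb E\sum_v\bar e_v^{\,g}\le3\zeta n$.

If $u,v\in U$ are within distance $\Delta$, then $g\cdot z_u+F_i^g(u)\le g\cdot z_v+F_{i+1}^g(v)$. Therefore
$$g\cdot(z_u-z_v)\le\mu_v-\mu_u+e_u^g+e_v^g.$$
Write the same inequality for $-g$ with $u$ and $v$ exchanged, and average the two. The means cancel:
$$g\cdot(z_u-z_v)\le\bar e_u^{\,g}+\bar e_v^{\,g}.\tag6$$

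Some good $g$ has $\sum_v\bar e_v^{\,g}\le3\zeta n/\nu$. Decompose its flow from Step 2 into paths.

- Paths longer than $\Delta$ carry at most $\sum c_e\ell_e/(\alpha\Delta)\le\rho n$.
- Paths with an endpoint outside $U$ carry at most $3\rho n$.
- By (6), every other path has $\bar e_u^{\,g}+\bar e_v^{\,g}\ge\nu$ at its endpoints. These paths carry at most $3\zeta n/\nu^2$.

The total is at most $0.35\,\nu n$, which is a contradiction.

**Step 4: routing.** The program has only $k\le2^d$ commodities, one for each value of $z_v$ at the source. Let $\mathcal P$ be the set of $k$-tuples of single-commodity flows, each of which obeys all the constraints by itself. For $f\in\mathcal P$, let $\mathrm{load}_i(f)\in[0,k]$ be the total usage of constraint $i$ divided by its capacity.

Run multiplicative weights [AHK12] on the constraints. Given the current distribution $p$, maximize
$$\mathrm{value}(f)-\frac{\rho n}2\sum_ip_i\,\mathrm{load}_i(f)$$
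over $\mathcal P$. By Step 3 the maximum is at least $\rho n/2$. The problem splits into $k$ minimum-cost flow problems. So, after rounding the costs to $O(\log n)$ bits, Fact 4 finds a solution with objective at least $\rho n/4$.

After $O(k^2\log n)$ iterations, the average regret is at most $1/2$. The average flow $\bar f$ then satisfies $\mathrm{value}(\bar f)\ge(\rho n/2)\max_i\mathrm{load}_i(\bar f)$. Scaling it gives a feasible flow of value at least $\rho n/2$.

Decompose each commodity into paths using dynamic trees [ST83]. Let $H$ join the endpoints of each path, with weight $2/(\rho\beta^2)$ times its flow. Put $\kappa=\max\{16,2/(\rho\beta^2)\}$. By (5), $H$ is legal. Every cut $S$ has weight at most $3\kappa R\,\mathrm{cap}(S)/\alpha$ in $H$. Since $R\le2\sqrt{\log n}$, this is (iii). □

### 4.2 Sparsest cut and balanced separator

Take $C$ from Theorem 2. Answer its rounds by Lemma 5 with $\xi=10^{-5}/C$, stopping if outcome (i) occurs. This order of choices is possible because $C$ does not depend on $\kappa$.

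Suppose the game finishes. Since $\lambda_2\ge1$, each cut $S$ with $|S|\le n/2$ has weight at least $|S|/2$ in $\sum a_iH_i$. Let $w_v$ be the degree of $v$ in the part of this sum formed by patches and answers of type (ii), rounded up to a multiple of $1/n$. Put $C'=6\kappa C$. Then $w_v\le C'$ and $\sum_vw_v\le n/1000$. Writing $w(S)=\sum_{v\in S}w_v$, we have
$$|S|/2\le C'\sqrt{\log n}\,\mathrm{cap}(S)/\alpha+w(S)\qquad\text{whenever }|S|\le n/2.\tag7$$
So for each $\alpha$, a fast algorithm returns either a cut as in (i) or weights satisfying (7). Below we try all $O(\log n)$ values of $\alpha$ and keep the best valid output.

**Sparsest cut.** We may assume that $G$ is connected. Let $S^*$ be optimal, with sparsity $\psi$. Consider the least $\alpha$ with $\alpha\ge4C'\sqrt{\log n}\,\psi$. Outcome (i) gives the desired cut.

Otherwise (7) implies $w(S^*)\ge|S^*|/4$. With one minimum cut computation, find a vertex set $S$ minimizing
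$$\mathrm{cap}(S)/\alpha+|S|-9w(S).$$
This expression is negative at $S^*$, and hence at $S$. Therefore $0<|S|<9w(S)\le n/2$, and $\mathrm{cap}(S)<9\alpha w(S)\le9C'\alpha|S|$.

**Balanced separator.** Let OPT be the least capacity of a cut with at least $n/3$ vertices on each side. Consider the least $\alpha$ with $\alpha\ge\max\{50C'\sqrt{\log n}\,\mathrm{OPT}/n,\ n^{-2}\}$. While fewer than $n/4$ vertices have been removed, run the procedure on the subgraph induced by the others, and remove the set it returns.

The optimal cut has at least $n/12$ remaining vertices on each side. So (7) would give $n/24\le n/50+n/1000$, which is false. Outcome (i) therefore occurs every time, and the loop ends after $O(1/\nu)$ iterations. The removed set has between $n/4$ and $5n/8$ vertices, and its capacity is at most $\alpha n$. If $\mathrm{OPT}=0$, this bound is below $1$, so the capacity is $0$.

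Replacing $\delta$ by a suitable constant multiple, we obtain our main result.

**Theorem 3.** *For every fixed $\delta>0$ there are a constant $C_\delta$ and a deterministic algorithm with running time $O((m+n)n^\delta)$ that does the following. Given an undirected graph with polynomially bounded integer capacities, it finds:*

1. *a set $S$ with $0<|S|\le n/2$ for which $\mathrm{cap}(S)/|S|$ is within a factor $C_\delta\sqrt{\log n}$ of the minimum;*
2. *a cut with at least $n/4$ vertices on each side, whose capacity is at most $C_\delta\sqrt{\log n}$ times that of any cut with at least $n/3$ vertices on each side.*

## A Proof of Lemma 1

We first show how to sign the edges of a graph.

**Lemma 6.** *Fix an integer $\ell\ge1$. Given a loopless graph with $n$ vertices, $m$ edges and degrees $d_v$, and given $0<\lambda<1/2$, there is $K=(\lambda^{-1}\log n)^{O_\ell(1)}$ with the following property. Put $\Delta=\lceil n^{1/\ell}\rceil K$. In deterministic time $O((m+n)K)$ one can find signs $\sigma_e$ such that, for all $x$ and $v$,*
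$$\Big|\sum_{e=uv}2\sigma_ex_ux_v\Big|\le\lambda\sum_v(d_v+\Delta)x_v^2,\qquad\Big|\sum_{e\ni v}\sigma_e\Big|\le\lambda(d_v+\Delta).$$

*Proof.* Let $s=\lceil n^{1/\ell}\rceil$, and label the vertices by distinct strings of $\ell$ digits in base $s$. Define
$$\mu=4(\lambda/4)^{2^\ell},\qquad o_0=2,\qquad b_j=2^jo_j\lceil1/\mu\rceil,\qquad o_{j+1}=2b_jo_j,$$
$$c_j(v)=(d_v+\Delta)\,b_0\cdots b_{j-1}.$$
For $j\le\ell$, both $b_j$ and $o_j$ are $\lambda^{-O(1)}$. We take $K$ larger than all of them.

We build multisets of *arcs* $(u,v,T)$, closed under reversal, at levels $j=0,\dots,\ell$. At level $j$ they have these properties:

- the labels of $u$ and $v$ share their first $j$ digits, and $T$ is a set of $2^j$ edges;
- at most $c_j(v)$ arcs leave $v$;
- each edge belongs to at most $o_j$ arcs.

Level $0$ consists of both orientations of each edge.

To form the next level, group the arcs leaving each vertex $w$ by digit $j+1$ of their head. Cut each group into buckets of size $b_j$, with one smaller bucket allowed. There are at most $c_j(w)/b_j+s\le2c_j(w)/b_j$ buckets at $w$. For every ordered pair $(w,u,T)$, $(w,v,T')$ in a bucket with $T\cap T'=\emptyset$, create the arc $(u,v,T\cup T')$. The three properties are preserved.

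Write $\sigma_T=\prod_{e\in T}\sigma_e$. Let the entry $M_j(u,v)$ be the sum of $\sigma_T$ over the level $j$ arcs $(u,v,T)$. Let $\theta_j$ be the spectral norm of the matrix with entries $M_j(u,v)/\sqrt{c_j(u)c_j(v)}$. If $\sum_vc_j(v)x_v^2=1$, then Cauchy-Schwarz gives
$$\sum_w\frac{(M_jx)_w^2}{c_j(w)}\le\frac2{b_j}\sum_{\text{buckets}}\Big(\sum_{(w,u,T)}\sigma_Tx_u\Big)^2.$$
Expand the squares. The pairs with disjoint edge sets contribute $x^TM_{j+1}x\le\theta_{j+1}b_j$. Each arc shares an edge with at most $2^jo_j\le\mu b_j$ arcs, so the other pairs contribute at most $\mu b_j$. Thus
$$\theta_j^2\le2(\theta_{j+1}+\mu).$$
If $\theta_\ell\le\mu$, then backward induction gives $\theta_j\le4(\mu/4)^{2^{j-\ell}}$, and so $\theta_0\le\lambda$.

All arcs at level $\ell$ are loops. It therefore suffices to ensure, for every $v$,
$$|M_\ell(v,v)|\le\mu c_\ell(v)\qquad\text{and}\qquad\Big|\sum_{e\ni v}\sigma_e\Big|\le\mu c_0(v).$$
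These are $2n$ conditions of the form $|z_i|\le\mu c_i$. Here $c_i\ge\Delta$, and $z_i$ is a sum of at most $c_i$ nonconstant monomials. Each variable occurs in at most $o=o_\ell+2$ monomials altogether.

Fix the variables one at a time. The monomials completed by $\sigma_e$ add $\sigma_ea_{ie}$ to $z_i$, where $a_{ie}$ is already known. We have $|a_{ie}|\le o$ and $\sum_e|a_{ie}|\le c_i$. With $t=\mu/(2o)$, choose $\sigma_e$ so that
$$\sum_i\sum_\pm\prod_{f\le e}(1\pm t\sigma_fa_{if})$$
does not increase. This is possible because its change is linear in $\sigma_e$.

The sum ends at most $4n$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we get $t|z_i|\le\ln(4n)+t^2oc_i$. This gives $|z_i|\le\mu c_i$ provided $K\ge4o\ln(4n)/\mu^2$. There are at most $mo_j$ arcs at level $j$, and the time bound follows. □

*Proof of Lemma 1.* Fix $\ell>2/\delta$ and put $\lambda=n^{-2\gamma}$. Choose $\gamma$ small enough that Lemma 6, on $4n$ vertices, has $8\Delta\le n^\delta$.

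First consider one nonnegative matrix $M$ with $[M]\le1$. Round its entries down to multiples of $2^{-p}$, where $2^p$ is the least power of two that is at least $n^2$. While $2^p>\Delta$, do the following. The entries that are odd multiples of $2^{-p}$ form a bipartite graph on the rows and columns. Sign it by Lemma 6, add $\sigma_e2^{-p}$ to each such entry, and decrease $p$ by one.

As long as row and column sums are at most $2$, this graph has degrees at most $2^{p+1}$. So each step changes the matrix by at most $3\lambda$ in spectral norm, and changes each row and column sum by at most $3\lambda$. There are $O(\log n)$ steps, so the sums do stay below $2$. At the end each row and column has at most $2\Delta$ nonzeros, and no new nonzero has been created.

For a general matrix, treat the positive and negative parts separately. Then divide by $1+O(\lambda\log n)$ to restore $[\cdot]\le1$.

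To evaluate the expression, apply this procedure to every factor, after every multiplication, and to the final sum. Symmetrize the result if $M$ is symmetric. All factors are contractions, so the errors add up to at most $\lambda\log^{O(1)}n\le n^{-\gamma}$. □

## B Proof of Lemma 2

We may assume $a\le\gamma$. Put
$$\mu=n^{-a},\qquad\ell=\lceil2/a\rceil,\qquad s=\lceil n^{1/\ell}\rceil\le1/\mu,\qquad h=4\ell.$$
Label the indices by distinct strings of $\ell$ digits in base $s$. Starting from $M_0=M$, we construct symmetric matrices $M_j$ with $[M_j]\le1$. Each $M_j$ is block diagonal with respect to the first $j$ digits.

Given $M_j$, let $B$ be the approximation to $M_j^h$ from Lemma 1. Let $P_i$ be the projection onto the indices whose digit $j+1$ equals $i$. Let $r_{wi}$ be row $w$ of $BP_i$, viewed as a column vector, and define
$$q_{wi}=\|r_{wi}\|_1+1/s,\qquad F=\sum_{w,i}r_{wi}r_{wi}^T/q_{wi}.$$
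The matrix $F$ is positive semidefinite, satisfies $[F]\le1$, and has at most $n^{1+2\delta}$ nonzeros. It is block diagonal with respect to the first $j+1$ digits. Let $M_{j+1}$ be its approximation from Lemma 1.

The last matrix $M_\ell$ is diagonal. Let $Z=\{v:|M_\ell(v,v)|>\mu^{1/4}\}$. The algorithm fails if $|Z|>\mu^{1/4}n$, and outputs $Z$ otherwise.

**The output is correct.** Since $\sum_iq_{wi}\le2$, Cauchy-Schwarz gives $|Bx|^2\le2x^TFx$. So every unit vector $x$ satisfies
$$|M_jx|^h\le|M_j^hx|\le\mu+\sqrt{2\,(|M_{j+1}x|+\mu)}.$$
If $x$ vanishes on $Z$, then $|M_\ell x|\le\mu^{1/4}$. Applying the inequality $\ell$ times gives $|Mx|\le n^{-b}$ for a constant $b>0$, which we may take to be at most $a/4$.

**The algorithm does not fail if $\|M\|_\square\le\mu$.** Let $\alpha_j=\|M_j\|_\square$ and $\eta=\mu^{1/h}$. We bound $\alpha_{j+1}$ in terms of $\alpha_j$.

Apply Fact 3 to $M_j$. Let $V_0$ be the set of indices with $2n\alpha_j\max(p_v,p'_v)>\eta$, so that $|V_0|\le4n\alpha_j/\eta$. Zeroing the rows and columns in $V_0$ leaves a matrix $M'$ with $\|M'\|\le\eta$.

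Put $E=M_j^h-M'^h$. By telescoping, the absolute values of the entries of $E$ sum to at most $2h|V_0|$. Also $\|B-E\|\le\mu+\eta^h=2\mu$.

Take $x\in[-1,1]^n$, and write $r_{wi}\cdot x=g_{wi}+e_{wi}$, where
$$g_{wi}=((B-E)P_ix)_w,\qquad e_{wi}=(EP_ix)_w.$$
We have $|r_{wi}\cdot x|\le q_{wi}$ and $q_{wi}\ge1/s$. Distinguishing whether $|g_{wi}|\ge|e_{wi}|$, we obtain
$$(r_{wi}\cdot x)^2/q_{wi}\le4s\,g_{wi}^2+2|e_{wi}|.$$
Summing over $w$ and $i$ gives $x^TFx\le16s\mu^2n+4h|V_0|$. Since $F$ is positive semidefinite, this bounds $n\|F\|_\square$. Hence
$$\alpha_{j+1}\le17\mu+16h\,\alpha_j/\eta.$$
By induction, $\alpha_\ell\le(33h/\eta)^\ell\mu=O(\mu^{3/4})$. Finally, $\alpha_\ell$ is the average absolute diagonal entry of $M_\ell$. Markov's inequality gives $|Z|=O(\mu^{1/2}n)$, so the algorithm does not fail. □
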